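# On the existence of feasible approximate KKT points for lower-level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

At every iteration, an augmented Lagrangian method with non-relaxable lower-level constraints needs an approximate KKT point that satisfies these constraints exactly. In this paper we ask for which constraints such points exist. For $C^1$ constraints, we prove that they exist arbitrarily near every local minimizer of every $C^1$ objective if and only if two conditions hold. First, the points where the set is a manifold and Guignard's condition holds must be dense. Second, at each "edge point" of the set, some inequality must be active without being active at all nearby feasible points. It follows that a closed set can be described by such constraints exactly when its manifold points are dense. For semialgebraic constraints the criterion becomes a dimension count, which is decidable for rational polynomial data. In contrast, if the approximate KKT point may lie anywhere in the set, its existence for all objectives and tolerances is undecidable, even for rational polynomial constraints with a compact feasible set.

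**Key words:** Nonlinear optimization, augmented Lagrangian methods, approximate KKT points, constraint qualifications, undecidability.

**AMS subject classifications:** 90C30, 90C46, 49J52, 14P10.

## 1 Introduction

Every local minimizer of a smooth nonlinear program is a limit of approximate Karush/Kuhn-Tucker (KKT) points, whether or not a constraint qualification (CQ) holds [4]. This is what makes the usual stopping tests attainable. The proof uses an external penalty, so the points it provides are in general infeasible.

Infeasible points are not always acceptable. Augmented Lagrangian methods with lower-level constraints [1] penalize only part of the constraints. When the remaining ones define a box [8] or a manifold [2], the iterates satisfy them exactly. Andreani, Haeser, da Rosa and Santos [3] recently analyzed the method for an arbitrary lower-level set, requiring an exactly feasible approximate KKT point of each subproblem. They obtained convergence under conditions that are not CQs, and showed by examples that the subproblems may then be ill-defined. This leads to our question: *for which constraints do feasible approximate KKT points exist, whatever the objective function?*

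Two sufficient conditions are known; see [3, Remark 2]. Under Guignard's CQ, minimizers are themselves KKT points. Under the sufficient interior property of [4], a barrier argument in the tradition of [14] keeps inequalities strictly satisfied. The latter settles the question for inequality constraints whose strictly feasible points are dense, but gives no exact feasibility for equalities.

Other related work avoids the difficulty. Feasible approximate KKT points are obtained under CQs in [13]. Stationarity can be measured with the normal cone of the set instead of the constraint gradients [15], provided that this cone is available. Semialgebraic inequalities become qualified after almost any relaxation [10], but lower-level constraints are the ones that cannot be relaxed. We know of no earlier necessary and sufficient condition.

We call a constraint system *solvable* when feasible approximate KKT points accumulate at every local minimizer of every $C^1$ objective, and we characterize the solvable $C^1$ systems. As consequences, we determine which closed sets have a solvable description and which systems can be repaired by adding an inequality that holds everywhere. For semialgebraic constraints, solvability is equivalent to a bound on the dimension of the set where Guignard's CQ fails. We also show that, for a solvable lower-level system, the lower cone continuity property of [3] implies Abadie's CQ. This weakens the hypothesis and strengthens the conclusion of [3, Theorem 3.1].

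Read literally, the algorithm in [3] accepts a feasible approximate KKT point anywhere in the lower-level set. The existence of such a point depends on the global topology of the set. We prove that no algorithm can decide, from rational polynomial constraints with a compact feasible set, whether one exists for all objectives and tolerances.

The paper is organized as follows. Section 2 defines the two notions of solvability. Section 3 contains the characterization. Section 4 treats semialgebraic and polynomial constraints. Section 5 gives the consequences for lower-level CQs and further examples, and Section 6 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\min$ and $\max$ of vectors are taken componentwise. We write $\operatorname{cl}$, $\operatorname{ri}$ and $\operatorname{aff}$ for closure, relative interior and affine hull. Manifolds have no boundary, and $\dim\emptyset=-\infty$.

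## 2 Preliminaries

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega\cap\Omega_U. \tag{NLP}$$

Here $\Omega:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le0\}\neq\emptyset$ is the lower-level set, with $h\colon\mathbb R^n\to\mathbb R^m$ and $g\colon\mathbb R^n\to\mathbb R^p$, and $\Omega_U:=\{x\mid H(x)=0,\ G(x)\le 0\}$. All functions are $C^1$. We distinguish the *set* $\Omega$ from the *system* $(h,g)$ that describes it.

**Definition 2.1.** Let $\varphi\in C^1(\mathbb R^n)$. A point $x$ is a *feasible $\varepsilon$-KKT point* of $\varphi$ when $x\in\Omega$ and there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$ with

$$\Big\|\nabla\varphi(x)+\sum_{i}\lambda_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad \|\min\{-g(x),\mu\}\|\le\varepsilon .$$

The method of [3, Algorithm 1] uses penalty parameters $\rho_k\to+\infty$, tolerances $\varepsilon_k\to0^+$, and safeguarded multipliers $\bar v^k,\bar u^k$ in fixed compact sets. Its *Step 1* asks for a feasible $\varepsilon_k$-KKT point of

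$$L_k(x):=f(x)+\frac{\rho_k}{2}\Big(\big\|H(x)+\bar v^k/\rho_k\big\|^2+\big\|\max\{0,G(x)+\bar u^k/\rho_k\}\big\|^2\Big).$$

For $x\in\Omega$, let $A(x):=\{j\mid g_j(x)=0\}$. As in [3, 5], put

$$K(y,x):=\Big\{\sum_i\lambda_i\nabla h_i(y)+\sum_{j\in A(x)}\mu_j\nabla g_j(y)\ \Big|\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\},\qquad K(x):=K(x,x).$$

Let $K^\infty(x)$ be the cone of all limits of vectors $w^k\in K(y^k,x)$ with $y^k\in\Omega$ and $y^k\to x$.

The regular normal cone $\widehat N(x)$ is the polar of the tangent cone to $\Omega$ at $x$. One always has $K(x)\subset\widehat N(x)$, and Guignard's CQ states that equality holds. We use two standard facts, valid for any closed set [19, 6.11, 6.16 and 6.18].

- **(N1)** If $x$ minimizes a differentiable function $\varphi$ locally on $\Omega$, then $-\nabla\varphi(x)\in\widehat N(x)$. Conversely, each $w\in\widehat N(x)$ equals $-\nabla\varphi(x)$ for some $\varphi\in C^1(\mathbb R^n)$ whose unique global minimizer on $\Omega$ is $x$.
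- **(N2)** Each pair $(x,w)$ with $w\in\widehat N(x)$ is a limit of pairs $(x',w')$ such that $x'$ is the unique point of $\Omega$ nearest to $x'+\tau w'$ for some $\tau>0$.

**Lemma 2.1.** *A point $\bar x\in\Omega$ is a limit of feasible $\varepsilon_k$-KKT points of $\varphi$, for some $\varepsilon_k\to0$, if and only if $-\nabla\varphi(\bar x)\in K^\infty(\bar x)$. Moreover, the graph $\Gamma:=\{(x,w)\mid x\in\Omega,\ w\in K^\infty(x)\}$ is closed.*

*Proof.* Let $x^k\to\bar x$ be such points. For $j\notin A(\bar x)$, the values $-g_j(x^k)$ stay away from zero, so $\mu_j^k\to0$. Deleting these terms leaves vectors of $K(x^k,\bar x)$ that converge to $-\nabla\varphi(\bar x)$. Conversely, if $\mu^k\ge0$ is supported on $A(\bar x)$ and $x^k\to\bar x$ in $\Omega$, then $\min\{-g(x^k),\mu^k\}\to0$.

For $x\in\Omega$ near $\bar x$ we have $A(x)\subset A(\bar x)$, hence $K(y,x)\subset K(y,\bar x)$. A diagonal argument now shows that $\Gamma$ is closed. □

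**Definition 2.2.** The system $(h,g)$ is *solvable at* $x\in\Omega$ when, for every $\varphi\in C^1(\mathbb R^n)$ that $x$ minimizes locally on $\Omega$ and every $\varepsilon>0$, there is a feasible $\varepsilon$-KKT point of $\varphi$ within distance $\varepsilon$ of $x$. It is *solvable* when it is solvable at every point of $\Omega$. For compact $\Omega$, it is *weakly solvable* when every $\varphi\in C^1(\mathbb R^n)$ has a feasible $\varepsilon$-KKT point for every $\varepsilon>0$.

By (N1) and Lemma 2.1, solvability at $x$ means

$$\widehat N(x)\subset K^\infty(x). \tag{1}$$

Weak solvability says that Step 1 always has a solution. Solvability says that the method can reach each strict local minimizer, in the following sense.

**Proposition 2.1.** *The system is solvable if and only if the following holds for all $f,H,G$, all parameters of the method, every strict local minimizer $\bar x$ of* (NLP)*, and every $\delta>0$: for all large $k$, whatever the safeguarded multipliers, Step 1 has a solution within distance $\delta$ of $\bar x$.*

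*Proof.* Assume solvability. Take a closed ball $B$ centered at $\bar x$, of radius less than $\delta$, in which $\bar x$ is the only minimizer of (NLP). For any sequence of safeguarded multipliers, let $y^k$ minimize $L_k$ on $\Omega\cap B$. Since $L_k(y^k)\le L_k(\bar x)=f(\bar x)+O(1/\rho_k)$, every limit point of $\{y^k\}$ is feasible for (NLP) and has cost at most $f(\bar x)$. Thus $y^k\to\bar x$. The convergence is uniform in the multipliers, as their sequence was arbitrary. For large $k$, the point $y^k$ minimizes $L_k$ locally on $\Omega$, and solvability at $y^k$ gives the required point.

For the converse, use no upper-level constraints and take $f$ from (N1). □

## 3 A characterization of solvable lower-level constraints

We begin with the kinds of points that appear in the characterization.

**Definition 3.1.** Let $x\in\Omega$.

1. $x$ is a *manifold point* when $\Omega$ coincides near $x$ with an embedded $C^1$ submanifold of $\mathbb R^n$, of any dimension.
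2. $x$ is an *edge point* when some $w\in\widehat N(x)$ is not the limit of any sequence $w^k\in\widehat N(y^k)$ with manifold points $y^k\to x$.
3. $x$ is *nondegenerate* when it is a manifold point at which Guignard's CQ holds.
4. $x$ belongs to the *core* $\Omega^\circ$ when $A(y)=A(x)$ for all $y\in\Omega$ near $x$.

The first two notions depend only on the set, and the last two depend on the system. Manifold points form a relatively open subset of $\Omega$. On this subset $\widehat N$ is the normal space and varies continuously, and there are no edge points.

The core is relatively open. It is also dense, because in any relatively open subset of $\Omega$ a point with the fewest active constraints belongs to it. A point lies outside the core exactly when some inequality is active there but strict at feasible points arbitrarily close to it.

**Example 1.** The constraints $x^3\le0$ and $\max\{0,x\}^2\le0$ both describe $\mathbb R_-$, and both have $K(x)=\{0\}$ everywhere. The origin is the only edge point. For the first constraint it lies outside the core and $K^\infty(0)=\mathbb R_+$, so the system is solvable. For the second it lies in the core and $K^\infty(0)=\{0\}$, so the system is not solvable.

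**Example 2.** Let $h(x):=x_2^2-x_1^3$, with no inequalities, so that $\Omega^\circ=\Omega$. Each point $(s^2,s^3)$ with $s\ne0$ is nondegenerate, with normal line spanned by $(-3s,2)$. Hence $K^\infty(0)=\{0\}\times\mathbb R$, while $(-1,0)\in\widehat N(0)$. The origin is an edge point and the system is not solvable.

Our first step is to show that nothing needs to be assumed outside the core. The proof applies the barrier argument of [4, 14] to a smallest active set.

**Lemma 3.1.** *Let $U\subset\mathbb R^n$ be open. If the system is solvable at every point of $\Omega^\circ\cap U$, then it is solvable at every point of $\Omega\cap U$. This is the case, in particular, when Guignard's CQ holds on $\Omega^\circ\cap U$.*

*Proof.* Let $\bar x\in\Omega\cap U$ and $w\in\widehat N(\bar x)$, and take $\varphi$ from (N1). There are finitely many possible active sets. We may therefore choose a closed ball $B\subset U$ centered at $\bar x$ such that each active set occurring in $\Omega\cap B$ occurs in every neighborhood of $\bar x$. All these sets are contained in $A(\bar x)$. Let $I$ be one of them with the least cardinality, and put

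$$J:=A(\bar x)\setminus I,\qquad W:=\{y\in\Omega\cap B\mid g_j(y)<0,\ j\in J\}.$$

If $y\in W$, then $A(y)\subset I$, so $A(y)=I$. Thus the points of $W$ interior to $B$ belong to $\Omega^\circ$. Also, $\bar x\in\operatorname{cl}W$.

Let $b:=-\sum_{j\in J}1/g_j$, which is nonnegative on $W$. The function $\varphi+b/k$ has compact sublevel sets in $W$, so it has a minimizer $y^k\in W$. For each $y\in W$ we have $\varphi(y^k)\le\varphi(y)+b(y)/k$. Hence $\limsup\varphi(y^k)\le\inf_W\varphi=\varphi(\bar x)$, and $y^k\to\bar x$.

For large $k$, the point $y^k$ lies in $\Omega^\circ\cap U$ and minimizes $\varphi+b/k$ locally on $\Omega$. With $\mu^k_j:=1/(k\,g_j(y^k)^2)$, the hypothesis gives

$$w^k:=-\nabla\varphi(y^k)-\sum_{j\in J}\mu_j^k\nabla g_j(y^k)\in\widehat N(y^k)\subset K^\infty(y^k).$$

We can then choose $x^k\in\Omega$ such that

$$\|x^k-y^k\|\le\tfrac1k,\qquad \operatorname{dist}\big(w^k,K(x^k,y^k)\big)\le\tfrac1k,\qquad \sum_{j\in J}\mu_j^k\|\nabla g_j(x^k)-\nabla g_j(y^k)\|\le\tfrac1k .$$

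Since $A(y^k)\cup J=A(\bar x)$, it follows that $\operatorname{dist}(-\nabla\varphi(y^k),K(x^k,\bar x))\le2/k$. Therefore $w\in K^\infty(\bar x)$. □

**Theorem 3.1.** *A $C^1$ system is solvable if and only if both of the following hold:*

*(a) the nondegenerate points are dense in $\Omega$;*

*(b) no edge point belongs to the core.*

*Proof.* Assume (a) and (b). By Lemma 3.1, it suffices to prove (1) for $x\in\Omega^\circ$. By (b), each $w\in\widehat N(x)$ is a limit of normals $w^k$ at manifold points $y^k\to x$. By (a) and the continuity of normal spaces, we may take each $y^k$ nondegenerate. Then $w^k\in K(y^k)\subset K(y^k,x)$ for large $k$, so $w\in K^\infty(x)$.

Now assume solvability. To prove (a), let $O$ be a nonempty relatively open subset of $\Omega$. After shrinking $O$, we may assume that the active set is a fixed set $I$ on $O$. Let $S(y)$ be the span of the gradients at $y$ of all $h_i$ and of $g_j$, $j\in I$. Shrink $O$ again, around a point where $\dim S$ attains its maximum $r$ on $O$. Then the gradients of $r$ of these functions, say $c=(c_1,\dots,c_r)$, form a basis of $S(y)$ for every $y\in O$. In particular $S$ is continuous on $O$, and (1) gives

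$$\widehat N(y)\subset K^\infty(y)\subset S(y),\qquad y\in O. \tag{2}$$

We claim that every $y_0\in O$ is a manifold point. Complete $c$ to a $C^1$ chart $(u,c)$ around $y_0$, with $u(y_0)=0$, whose image is a product of small open balls. As $c$ vanishes on $O$, the set $\Omega$ corresponds in this chart to $E\times\{0\}$, where $E$ is closed in the first ball and contains $0$.

Suppose that $E$ is not a neighborhood of $0$. Take $a\notin E$ close to $0$, and a point $a'\in E$ nearest to $a$. The point $y$ with coordinates $(a',0)$ minimizes $\|u(\cdot)-a\|^2$ locally on $\Omega$. The gradient of this function at $y$ is a nontrivial combination of the vectors $\nabla u_i(y)$, so it is not in $S(y)$. This contradicts (N1) and (2), and proves the claim.

It remains to find a point of $O$ where Guignard's CQ holds. We use the classical generic continuity argument for semicontinuous maps. For fixed $w$, the function $y\mapsto\operatorname{dist}(w,K(y))$ is an infimum of continuous functions on $O$. It is thus upper semicontinuous, and hence continuous on a residual subset of the locally compact space $O$. By Baire's theorem, some $y\in O$ is a point of continuity for all $w\in\mathbb Q^n$. Since distances are 1-Lipschitz in $w$, the same holds for all $w\in\mathbb R^n$.

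If $w\in K^\infty(y)$, then $\operatorname{dist}(w,K(y^k))\to0$ along some sequence $y^k\to y$ in $O$, so $w\in K(y)$. By (2) we get $\widehat N(y)=K(y)$, and (a) is proved.

To prove (b), let $x\in\Omega^\circ$ and $w\in\widehat N(x)$. By (1), there are $y^k\to x$ in $\Omega$ and $w^k\in K(y^k,x)$ with $w^k\to w$. Keep the multipliers that represent $w^k$. By (a), we can move $y^k$ to a nondegenerate point $\tilde y^k$ so that both the point and the represented vector change by at most $1/k$. For large $k$ we have $A(\tilde y^k)=A(x)$, so the new vector lies in $K(\tilde y^k)=\widehat N(\tilde y^k)$. Hence $x$ is not an edge point. □

The two conditions behave differently: a failure of (b) alone can always be repaired by a constraint that excludes no point.

**Corollary 3.1.** *A $C^1$ system can be made solvable by adding one $C^\infty$ inequality that holds on all of $\mathbb R^n$ if and only if its nondegenerate points are dense.*

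*Proof.* Such an inequality has zero gradient wherever it is active. It changes no cone $K(x)$, so density is necessary by Theorem 3.1.

Conversely, assume density. The set $Z$ of non-manifold points of $\Omega$ is then closed and nowhere dense in $\Omega$, and it contains all edge points. Every closed set is the zero set of a nonnegative $C^\infty$ function, so there is a $C^\infty$ function $g_0\le0$ that vanishes exactly on $Z$. After adding $g_0(x)\le0$, the core is disjoint from $Z$, and Theorem 3.1 applies. □

We can now say which sets may serve as lower-level sets.

**Corollary 3.2.** *A nonempty closed set $\Omega\subset\mathbb R^n$ is described by some solvable $C^1$ system if and only if its manifold points are dense in it. In that case $n+1$ equalities and one inequality suffice.*

*Proof.* Necessity follows from (a). For sufficiency, note that each manifold point has an open neighborhood $U$ with a $C^1$ retraction $U\to\Omega\cap U$. Choose countably many such retractions $\sigma_i\colon U_i\to\Omega\cap U_i$, and smooth functions $\chi_i\ge0$ with compact support in $U_i$, such that the sets $\{\chi_i>0\}$ cover the manifold points. Define

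$$h(x):=\sum_i\delta_i\,\chi_i(x)\,(x-\sigma_i(x)),$$

where the $\delta_i>0$ are so small that the series and its derivative converge uniformly. Then $h\colon\mathbb R^n\to\mathbb R^n$ is $C^1$ and vanishes on $\Omega$.

Let $x$ be a manifold point and $w\in\widehat N(x)$. For $x\in U_i$, the range of $D\sigma_i(x)$ is tangent to $\Omega$. Therefore

$$Dh(x)^\top w=\Big(\sum_i\delta_i\chi_i(x)\Big)w,$$

and $w$ is a combination of the gradients of the components of $h$. Add one smooth equation whose zero set is $\Omega$. The resulting system describes $\Omega$, and all manifold points are nondegenerate. Corollary 3.1 completes the proof. □

Thus every nonempty closed semialgebraic set has a solvable $C^1$ description, while the Cantor set has none. For convex constraints, solvability reduces to a familiar condition.

**Corollary 3.3.** *If $h$ is affine and each $g_j$ is convex, then the system is solvable if and only if Guignard's CQ holds at every point of $\Omega$.*

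*Proof.* Sufficiency is clear, so assume solvability. Let $Y$ be the subspace of vectors orthogonal to $\operatorname{aff}\Omega$. The manifold points are those of $\operatorname{ri}\Omega$, where $\widehat N=Y$. All other points of $\Omega$ have a normal outside $Y$, so they are edge points.

Let $I$ index the $g_j$ that vanish on all of $\Omega$. By convexity, $A(y)=I$ on $\operatorname{ri}\Omega$. Consider the convex set $C:=\{x\in\operatorname{aff}\Omega\mid g_j(x)<0,\ j\notin I\}$. The nonempty set $C\cap\Omega$ lies in the core, hence in $\operatorname{ri}\Omega$ by (b). It is therefore both open and closed in $C$, so $C\subset\Omega$. Consequently $\Omega=\{x\in\operatorname{aff}\Omega\mid g_j(x)\le0,\ j\notin I\}$. This description satisfies Slater's condition, so

$$\widehat N(x)=Y+\operatorname{cone}\{\nabla g_j(x)\mid j\in A(x)\setminus I\},\qquad x\in\Omega.$$

By (a), $K(y)=Y$ for some $y\in\operatorname{ri}\Omega$. For $j\in I$, the linearization of $g_j$ at $y$ vanishes on $\Omega$, so it supports $g_j$ at every $x\in\Omega$. Hence $\nabla g_j(x)=\nabla g_j(y)$. This gives $Y\subset K(x)$, and thus $K(x)=\widehat N(x)$. □

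Finally, when solvability fails, it fails for an open set of projection problems.

**Proposition 3.1.** *If a $C^1$ system is not solvable, there is a nonempty open set of points $z$ such that every point $y\in\Omega$ nearest to $z$ satisfies $y\in\Omega^\circ$ and $z-y\notin K^\infty(y)$.*

*Proof.* By Lemma 3.1, there are $x\in\Omega^\circ$ and $w\in\widehat N(x)$ with $(x,w)\notin\Gamma$. The complement of $\Gamma$ is open and invariant under positive scaling of $w$. By (N2), there are $x'\in\Omega^\circ$ and $z'$ such that $x'$ is the unique point of $\Omega$ nearest to $z'$ and $(x',z'-x')\notin\Gamma$. As $z\to z'$, all points of $\Omega$ nearest to $z$ tend to $x'$. A small neighborhood of $z'$ therefore has the required property. □

## 4 Semialgebraic and polynomial lower-level constraints

For semialgebraic constraints, the limits in the definition of an edge point can be replaced by a dimension count. The proof rests on the fact that the graph of the normal cone has dimension at most $n$; see [12] for a study of such graphs.

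**Theorem 4.1.** *Let $h$ and $g$ be $C^1$ and semialgebraic. For $j=0,\dots,n$, let $D_j$ be the set of points $x\in\Omega^\circ$ at which Guignard's CQ fails and $\dim\widehat N(x)=j$. The following are equivalent:*

1. *the system is solvable;*
2. *$\dim D_j<n-j$ for every $j$;*
3. *for Lebesgue almost every $z\in\mathbb R^n$, each global minimizer of $\|x-z\|^2$ on $\Omega$ that lies in $\Omega^\circ$ is a KKT point.*

*For polynomials with rational coefficients, solvability is decidable.*

*Proof.* The sets $D_j$ and

$$\mathcal N:=\{(x,w)\mid x\in\Omega^\circ,\ w\in\widehat N(x)\},\qquad \mathcal K:=\{(x,w)\mid x\in\Omega^\circ,\ w\in K(x)\}$$

are defined by first-order formulas, so they are semialgebraic. Partition $\Omega^\circ$ into finitely many semialgebraic $C^1$ manifolds. At a point of one of them, $\widehat N(x)$ lies in the normal space of that manifold. Hence $\dim\mathcal K\le\dim\mathcal N\le n$.

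The fiber of $\mathcal N\setminus\mathcal K$ over $x\in D_j$ is a nonempty relatively open subset of the convex set $\widehat N(x)$, so it has dimension $j$. Item 2 is thus equivalent to

$$\dim(\mathcal N\setminus\mathcal K)<n. \tag{3}$$

Assume item 1. For $x\in\Omega^\circ$ and $y\in\Omega$ near $x$ we have $K(y,x)=K(y)$, so (1) gives $\mathcal N\subset\operatorname{cl}\mathcal K$. A nonempty semialgebraic set satisfies $\dim(\operatorname{cl}\mathcal K\setminus\mathcal K)<\dim\mathcal K$ [9, Proposition 2.8.13]. This proves (3).

Assume (3). Every exceptional $z$ in item 3 lies in the image of $\mathcal N\setminus\mathcal K$ under $(x,w)\mapsto x+w$. This image has dimension less than $n$, so it has measure zero. Item 3 implies item 1 by Proposition 3.1.

Finally, the validity of (1) at all points of $\Omega$ is a first-order sentence, which is decidable by Tarski's theorem [6]. □

We turn to weak solvability, with $\Omega$ compact. Call $x\in\Omega$ *stationary* for $\varphi$ when $-\nabla\varphi(x)\in K^\infty(x)$. By Lemma 2.1 and compactness, the system is weakly solvable exactly when every $\varphi\in C^1(\mathbb R^n)$ has a stationary point. Since $\Gamma$ is closed, having no stationary point persists under small $C^1$ perturbations. So if some $\varphi$ has no stationary point, then some polynomial has none.

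Our construction pinches a manifold at finitely many points. Let $P$ be a polynomial map on $\mathbb R^\ell$ whose zero set $V$ is nonempty, compact and connected. We call $P$ *nonsingular of dimension $d\ge1$* when, near each of its points, $V$ is the zero set of $\ell-d$ components of $P$ with linearly independent gradients. Given distinct points $a_1,\dots,a_s\in V$, put $q(x):=\prod_i\|x-a_i\|^2$ and consider the system

$$P(x)=0,\qquad t^3-q(x)=0 \tag{4}$$

in the variables $(x,t)\in\mathbb R^\ell\times\mathbb R$. Its feasible set is the graph of $q^{1/3}$ over $V$. We call the points $(a_i,0)$ its *tips*. At all other points the gradients in (4) span the normal space of this smooth graph, so these points are nondegenerate.

**Lemma 4.1.** *Let $\varphi$ be $C^1$. A feasible point $(x,t)$ of* (4) *other than a tip is stationary if and only if $x$ is a critical point of $\varphi(\cdot,q(\cdot)^{1/3})$ on $V$. A tip is stationary if and only if $\partial\varphi/\partial t$ vanishes there. A tip that is not stationary is a strict local minimizer or maximizer.*

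*Proof.* Write $N_xV$ for the normal space of $V$ and $\nabla_Vq$ for the tangential part of $\nabla q$. The cone $K$ at $(x,t)$ is the orthogonal sum

$$(N_xV\times\{0\})\oplus\mathbb R\,(-\nabla_Vq(x),\,3t^2). \tag{5}$$

Away from the tips this is the normal space of the graph. It varies continuously, which gives the first statement.

Let $x\to a:=a_i$ in $V$, with $r:=\|x-a\|>0$. For some constant $\gamma>0$,

$$q(x)=\gamma r^2+O(r^3),\qquad \nabla_Vq(x)=2\gamma(x-a)+O(r^2),\qquad t^2=O(r^{4/3}).$$

Along a sequence with $(x-a)/r\to e$, the subspaces (5) thus converge to $(N_aV+\mathbb Re)\times\{0\}$. Every unit tangent vector $e$ of $V$ at $a$ occurs, and at the tip itself $K=N_aV\times\{0\}$. Hence $K^\infty=\mathbb R^\ell\times\{0\}$ at the tip, which is the second statement.

Finally, $t>0$ and $r=O(t^{3/2})$ give $\varphi(x,t)-\varphi(a,0)=t\,\partial_t\varphi(a,0)+o(t)$, which is the third. □

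The next lemma adapts the argument behind Reeb's sphere theorem.

**Lemma 4.2.** *Let $s=2$ and $d\ge2$. If $V$ is not simply connected, then* (4) *is weakly solvable. If $V$ is diffeomorphic to the sphere $S^d$, then* (4) *is not weakly solvable.*

*Proof.* Suppose that (4) is not weakly solvable, and take a polynomial $\varphi$ without stationary points. The function $\psi:=\varphi(\cdot,q^{1/3})$ is continuous on $V$. On $V':=V\setminus\{a_1,a_2\}$ it is smooth and has no critical points. So it attains its minimum $\psi_-$ only at $a_1$, say, and its maximum $\psi_+$ only at $a_2$.

The map $\psi\colon V'\to(\psi_-,\psi_+)$ is proper. The flow of $\nabla_V\psi/\|\nabla_V\psi\|^2$ therefore deforms $V'$ into any one of its level sets. As $d\ge2$, each loop in $V$ is freely homotopic to a loop in $V'$, and thus to a loop in a level set close to $\psi_-$. Such a level set lies in a coordinate ball around $a_1$. Hence $V$ is simply connected.

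Now let $V$ be diffeomorphic to $S^d$. We may choose the diffeomorphism so that $a_1,a_2$ go to the poles. This gives a smooth function $\psi$ on $V$ whose only critical points are a nondegenerate minimum at $a_1$ and a nondegenerate maximum at $a_2$. Extend $\psi$ smoothly to $\mathbb R^\ell$. Take a smooth $\chi$ equal to $1$ near $a_1$ and to $-1$ near $a_2$, and let

$$\varphi(x,t):=\psi(x)+\delta\,\chi(x)\,t,\qquad\delta>0 .$$

The tips are not stationary, by Lemma 4.1. In a chart of $V$ centered at $a_1$, both $\psi$ and $q$ have a nondegenerate minimum at the origin, so both have positive radial derivative in a punctured ball. Thus $\psi+\delta\chi q^{1/3}$ has no critical point in a punctured neighborhood of $a_1$ that does not depend on $\delta$. The same holds at $a_2$, with reversed signs. On the compact remainder of $V$, the function $q^{1/3}$ is smooth and $\nabla_V\psi\neq0$. For small $\delta$, therefore, $\varphi$ has no stationary point. □

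We combine this lemma with Novikov's method for proving that spheres cannot be recognized. The passage to real algebraic models follows an idea used by Nabutovsky [18]. We need the following published results.

- **(T1)** No algorithm decides whether a finitely presented group $\pi$, known to satisfy $H_1(\pi;\mathbb Z)=H_2(\pi;\mathbb Z)=0$, is trivial (Novikov; see [20, §10] and [11]).
- **(T2)** Every such group is the fundamental group of a closed smooth 5-manifold with the integral homology of $S^5$ (Kervaire [16]).
- **(T3)** If such a manifold is simply connected, it is diffeomorphic to $S^5$ [17, §9].
- **(T4)** Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set (Nash–Tognoli [9, Theorem 14.1.10]).
- **(T5)** A compact semialgebraic set has a semialgebraic triangulation, which can be computed when its coefficients are real algebraic numbers [6].

**Theorem 4.2.** *No algorithm decides whether a given polynomial system with rational coefficients and compact feasible set is weakly solvable. This remains true if the feasible set is known to be homeomorphic to a closed 5-manifold and all but two of its points are known to be nondegenerate.*

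*Proof.* Let a presentation of a group $\pi$ as in (T1) be given. We first compute a nonsingular $P$ of dimension 5, with real algebraic coefficients, whose zero set $V$ is a homology sphere with fundamental group $\pi$.

Such a $P$ exists. Indeed, by (T2) and (T4) there is one with real coefficients, formed by generators of the ideal of an algebraic model. Fix a semialgebraic homeomorphism from its zero set to a finite polyhedron with rational vertices. Now treat as variables the coefficients of $P$ and those of a formula defining this homeomorphism. The statement that $P$ is nonsingular of dimension 5 and that the formula defines a homeomorphism from its zero set onto that polyhedron is first-order over $\mathbb Q$. It has a real solution, so by the Tarski–Seidenberg principle it has a real algebraic one.

To find $P$, enumerate all polynomial maps with real algebraic coefficients. For each, Tarski's theorem and (T5) let us test compactness, connectedness and nonsingularity, and compute the homology and a presentation of the fundamental group. For the candidates that are homology 5-spheres, search in parallel for a sequence of Tietze transformations leading to the given presentation of $\pi$. Two finite presentations of isomorphic groups are always related in this way, so the search terminates.

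Next compute two distinct points of $V$ with algebraic coordinates, and form system (4). By (T3) and Lemma 4.2, it is weakly solvable if and only if $\pi$ is nontrivial.

It remains to make the coefficients rational. Write them as rational polynomials in one real algebraic number $\alpha$. Replace $\alpha$ by a new variable, constrained by the minimal polynomial of $\alpha$ and by two rational bounds that isolate $\alpha$ and are inactive there. Since $\alpha$ is a simple root, this replaces the feasible set by its product with $\{\alpha\}$, and the cones $K$ and $K^\infty$ by their products with $\mathbb R$. Weak solvability and nondegeneracy are unchanged. An algorithm for weak solvability would thus contradict (T1). □

**Remark 1.** For a fixed degree, Tarski's theorem decides whether some polynomial objective of that degree has no stationary point. Hence, over the systems in Theorem 4.2 that are not weakly solvable, the least degree of an objective for which Step 1 breaks down has no computable bound in terms of the system.

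## 5 Illustrations and consequences for the algorithm

### 5.1 When the lower-level conditions become constraint qualifications

Let $F:=\Omega\cap\Omega_U$, and define $K_F(y,\bar x)$ like $K(y,\bar x)$, using the constraints of both levels. The *lower cone continuity property* (Lower-CCP) holds at $\bar x\in F$ when every limit of vectors $w^k\in K_F(y^k,\bar x)$, with $y^k\in\Omega$ and $y^k\to\bar x$, belongs to $K_F(\bar x,\bar x)$ [3, Definition 3.2]. It is implied by the constant rank condition Lower-CRSC [3, Theorem 3.2].

By [3, Theorem 3.1], Lower-CCP is a CQ when the lower-level system satisfies Guignard's CQ at all points of $\Omega$ near $\bar x$. Lemma 3.1 lets us assume less and conclude more.

**Theorem 5.1.** *Suppose that the lower-level system is solvable at all points of $\Omega^\circ$ near $\bar x\in F$, as happens when Guignard's CQ holds at those points. If Lower-CCP holds at $\bar x$, then* (NLP) *satisfies Abadie's CQ at $\bar x$.*

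*Proof.* By Lemma 3.1, the system is solvable at all points of $\Omega$ near $\bar x$. Let $x\in F$ be near $\bar x$, and let $w$ be a regular normal to $F$ at $x$. Take $\varphi$ from (N1), applied to $F$. The minimizers of

$$\varphi_k:=\varphi+\tfrac k2\big(\|H\|^2+\|\max\{0,G\}\|^2\big)$$

on the intersection of $\Omega$ with a small closed ball around $x$ converge to $x$. For large $k$ they are local minimizers on $\Omega$, so there are feasible $(1/k)$-KKT points $x^k\to x$ of $\varphi_k$.

For the inequalities inactive at $\bar x$, the upper-level multipliers $k\max\{0,G_j(x^k)\}$ eventually vanish, and the lower-level multipliers tend to zero. Thus $w$ is a limit of vectors in $K_F(x^k,\bar x)$.

Letting $x\to\bar x$, a diagonal argument and Lower-CCP show that the limiting normal cone $N_F(\bar x)$ is contained in $K_F(\bar x,\bar x)$. The linearized cone is the polar of $K_F(\bar x,\bar x)$, so it is contained in the polar of $N_F(\bar x)$. That polar is contained in the tangent cone to $F$ at $\bar x$ [19, Theorems 6.26 and 6.28]. This is Abadie's CQ. □

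So whenever Lower-CCP holds at $\bar x$ without Abadie's CQ, solvability fails at core points arbitrarily near $\bar x$. The ill-defined subproblems observed in [3, Example 3 and Section 5.1] are instances of this. In both, the lower-level system has no nondegenerate point.

**Remark 2.** With no upper-level constraints, the proof gives $N_\Omega(\bar x)\subset K(\bar x)$. Inserting this in the Fritz John conditions of [7, Proposition 2.1] shows that Guignard's CQ can be weakened in the same way in [3, Theorem 4.1 and Corollary 4.1].

**Example 3.** In $\mathbb R^3$, take no upper-level constraints and the lower-level system

$$x_3=0,\qquad x_1x_3=0,\qquad x_1\le0,\qquad x_2\le0,\qquad (x_1+x_2^2)^3\le0 .$$

Guignard's CQ fails at $(-s^2,-s,0)$ for each $s>0$, so [3, Theorem 3.1] does not apply at the origin. The cone continuity property of [5] also fails there, because at $(0,0,s)$ the gradients of the equalities generate $(-1,0,0)$.

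The core consists of the points where all three inequalities are strict, and Guignard's CQ holds at those points. For $y\in\Omega$,

$$K(y,0)\subset\operatorname{cone}\{(1,0),(0,1),(1,2y_2)\}\times\mathbb R .$$

As $y\to0$, all limits lie in $\mathbb R^2_+\times\mathbb R=K(0)$. Hence Lower-CCP holds and Theorem 5.1 applies.

### 5.2 Illustration: local and global solvability

**Example 4.** Suppose that a semialgebraic system violates Guignard's CQ at only finitely many core points. By Theorem 4.1, it is solvable exactly when $\widehat N$ has empty interior at each of them. Thus $x_2^2=x_1^4$ is solvable, since $\widehat N(0)$ is a line, although Guignard's CQ fails at the origin and there is no inequality on which to place a barrier.

For the cusp of Example 2, $\widehat N(0)$ is a half-plane. Adding the redundant inequality $-x_1\le0$ removes the origin from the core. The system becomes solvable, while Guignard's CQ still fails at the origin.

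**Example 5.** Theorem 4.1 does not extend to $C^\infty$ constraints. Let $h(x):=e^{-1/x^2}\sin(\pi/x)$ for $x>0$, $h(0):=0$, and $h(x):=e^{-1/x^2}$ for $x<0$. Then $\Omega=\{0\}\cup\{1/k\mid k\ge1\}$ and $K(1/k)=\mathbb R$. Hence $K^\infty(0)=\mathbb R$ and the system is solvable. Nevertheless, every $z<0$ has the origin as its nearest point, and the origin is not a KKT point of this projection problem.

**Example 6.** Let $V$ be the unit circle in (4), with $s\ge1$ tips. The system is never solvable, since each tip minimizes $t$ without being stationary. It is weakly solvable *if and only if $s$ is odd*.

Indeed, by Lemma 4.1, a function without stationary points is strictly monotone between consecutive tips and has a strict local extremum at each tip. Minima and maxima must alternate, so $s$ is even. Conversely, if $s$ is even, take a smooth $\psi$ on the circle whose only critical points are $a_1,\dots,a_s$, alternately nondegenerate minima and maxima. Repeat the construction of Lemma 4.2 with $\chi=1$ near the minima and $\chi=-1$ near the maxima.

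All these curves have the same kind of singularity, and yet Step 1 always has a solution on some of them and not on others.

## 6 Conclusions

Requiring approximate KKT points to be exactly feasible is an assumption on the constraints. For $C^1$ data, and for points near local minimizers, it amounts to Guignard's CQ on a dense set of manifold points, together with the absence of edge points in the core. For affine equalities and convex inequalities this is Guignard's CQ everywhere, and for semialgebraic constraints it is a dimension count. Under this assumption, Lower-CCP implies Abadie's CQ. If the approximate KKT point may lie anywhere in a compact set, the corresponding property is undecidable for rational polynomial data.

Our results concern existence and do not address the cost of computing these points. We also leave open the second-order analogue of solvability, and the least dimension of the feasible set in which weak solvability is undecidable.
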